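\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Opt}{\mathit{Opt}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Near-Optimal Uniform Sampling for Projective Clustering and Convex Fitting with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ding and Xu used uniform sampling to solve projective clustering on arbitrary inputs in the following sense: after a $\gamma$ fraction of the points is discarded, the cost of the rest is at most $1+\eps$ times the optimum for all points. We study how many samples this guarantee needs. For $k$ flats of dimension $j$ and any fixed power $\tau\ge1$ of the distance, we show that $\tilde O(k(j+1)/(\eps\gamma))$ samples suffice, for every point set in every dimension. With these errors, the sample preserves the costs of all solutions at once. The guarantee also extends to arbitrary nonnegative closed convex losses on $\R^d$, provided that minima are attained and the optimum is finite. No Lipschitz, boundedness or curvature condition is needed. Here $O(d/(\eps\gamma))$ samples suffice for one center and $\tilde O(kd/(\eps\gamma))$ for $k$ centers. For $\eps<1/32$ and $\gamma<\eps/4$ we prove lower bounds for all algorithms that see only the sample. They match up to a constant factor for one center. They match up to logarithmic factors for $k$ centers, and for flats when $\tau=2$ and $k(j+1)\ge4$. The upper bounds rest on two techniques, profile encoding and threshold sampling.
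\end{abstract}

\pagestyle{plain}

\section{Introduction}

The mean of $O(1/\eps)$ uniformly sampled points is a $(1+\eps)$-approximate center of any point set for the sum of squared distances \cite{IKI}. The sample size depends on neither the number of points nor the dimension, and this fact underlies the linear time schemes for $k$-means \cite{KSS}. Ding and Xu \cite{DX} asked for its counterpart in projective clustering, where $n$ points in $\R^d$ are fitted by $k$ flats of dimension $j$. A single distant point can determine the best line, so a small sample cannot serve all points. They therefore discard a $\gamma$ fraction of the points, and compare the cost of the rest with the optimum for the whole input. Their algorithm draws $\tilde O(kj^2/(\eps\gamma^2))$ points at every node of a recursion tree, and evaluates the resulting candidates on all $n$ points.

We ask how large a single uniform sample must be if the algorithm sees nothing else, and for which losses such a sample exists. In the cases treated here the answer is essentially $D/(\eps\gamma)$. For flats, $D$ is $k(j+1)$, although a solution has about $k(j+1)d$ parameters. For arbitrary convex losses, $D$ is the number of parameters.

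\medskip\noindent\textbf{Previous results:}
Without outliers, projective clustering has no small core-sets in general \cite{HP}. The known constructions for general $j$ and $k$ assume bounded integer coordinates \cite{EV,VX,TW}. With outliers, uniform samples give robust core-sets \cite{FL,HJLW}, whose size is governed by the dimension of a range space. For flats this dimension is $\tilde O(kjd)$, so relative approximation bounds \cite{LLS} give $\tilde O(kjd/(\eps\gamma))$ samples. Feldman and Langberg \cite{FL} also construct weak core-sets in which $kjd$ is replaced by $kj^2\,\mathrm{poly}(1/\eps)$.

For points in the unit ball, additive bounds independent of $d$ are known. With $m$ samples the error is $\tilde O(\sqrt{kj/m})$ for squared distances \cite{FMN}, and $\tilde O(\sqrt{kj^2/m})$ for other fixed powers \cite{BLST}. Such bounds give no relative guarantee when the points lie much closer to the flats than to each other.

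\medskip\noindent\textbf{Relations with stochastic convex optimization:}
Suppose that every loss is a convex constraint, with values $0$ and $\infty$. Then $O(d/\gamma)$ samples yield a point that violates at most a $\gamma$ fraction of the constraints \cite{GW,CC}. Bounds for sums of convex losses usually assume Lipschitz continuity or conditions on the distribution; see \cite{BM} for heavy tails. Areces and Duchi \cite{AD} characterize the convex problems that can be solved without distributional assumptions when nothing is discarded, and not all can. Moreover, a minimizer of the sample cost can be bad for every sample size, already for bounded convex losses in the plane \cite{Fel}. Thus no uniform convergence argument covers all convex losses.

\section{Main Results and Techniques}

Let $P$ be a finite multiset. For $\ell:P\to[0,\infty]$, we write $P\ell$ for the average of $\ell$, with $0\cdot\infty=0$. Samples are drawn uniformly with replacement. Throughout, $\eps,\gamma,\delta\in(0,1/2]$, and $C,c>0$ are absolute constants that may change from line to line.

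\begin{definition}[Trimmed Cost]
For $\beta\ge0$, let
\[T_\beta(P,\ell)=\min\{P(w\ell)\mid w:P\to[0,1],\ P(1-w)\le\beta\}.\]
\end{definition}

Thus the largest $\beta$ fraction of the values is replaced by zero. In \cite{DX} the average is taken over the remaining points; our upper bounds give that form after replacing $\gamma$ by $\min\{\gamma,\eps\}$. We use the standard formula (cf.\ \cite{RU})
\begin{equation}\label{eq-dual}
T_\beta(P,\ell)=\sup_{\theta\ge0}\big(P\min\{\ell,\theta\}-\beta\theta\big).
\end{equation}
Indeed, $w\ell\ge\min\{\ell,\theta\}-(1-w)\theta$, and equality holds for the optimal $w$ when $\theta$ is the $(1-\beta)$-quantile of $\ell$. If that quantile is infinite, so are both sides.

\begin{definition}[$L_\tau$ Sense Projective Clustering]
The input is $P\subset\R^d$, integers $k\ge1$, $j\ge0$, and a real $\tau\ge1$. A solution is a set $\mathbb F$ of $k$ flats of dimension $j$. Its loss is $\ell_{\mathbb F}(p)=\min_{\mathcal F\in\mathbb F}\|p,\mathcal F\|^\tau$, where $\|p,\mathcal F\|$ is the Euclidean distance. We put $\Opt=\min_{\mathbb F}P\ell_{\mathbb F}$.
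\end{definition}

\begin{definition}[Convex Fitting]\label{def-convex}
The input $P$ consists of lower semicontinuous convex functions $f:\R^d\to[0,\infty]$, such that every finite sum of them attains its minimum. A solution is a tuple $X=(x_1,\dots,x_k)$ of centers. Its loss is $\ell_X(f)=\min_l f(x_l)$. We assume that $\Opt=\min_XP\ell_X$ is finite.
\end{definition}

\subsection{Main Results}

In this summary, $\tau$ and the failure probability are constants. The notation $\tilde O$ hides polylogarithmic factors in the quantities displayed.

\begin{itemize}
\item \textbf{Projective clustering (Theorem \ref{the-flat}):} A sample $S$ of size $\tilde O(k(j+1)/(\eps\gamma))$ satisfies
\[T_\gamma(P,\ell_{\mathbb F})\le(1+\eps)S\ell_{\mathbb F},\qquad T_\gamma(S,\ell_{\mathbb F})\le(1+\eps)P\ell_{\mathbb F}\]
for all $\mathbb F$ simultaneously. Solving the trimmed problem on such a sample gives flats with $T_\gamma(P,\ell_{\mathbb F})\le(1+\eps)\Opt$.

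\item \textbf{Convex fitting (Theorem \ref{the-convex}):} A solution with $T_\gamma(P,\ell_X)\le(1+\eps)\Opt$ can be found from $O(d/(\eps\gamma))$ samples when $k=1$, and from $\tilde O(kd/(\eps\gamma))$ samples for every $k$. This covers constrained regression and mixed regression under convex losses.

\item \textbf{Lower bounds (Theorem \ref{the-lower}):} Let $\eps<1/32$ and $\gamma<\eps/4$. An algorithm that sees only the sample needs $\Omega(kd/(\eps\gamma))$ samples for convex fitting. It needs $\Omega(k(j+1)/(\eps\gamma))$ samples for projective clustering with $\tau=2$ and $k(j+1)\ge4$, in high enough dimension.
\end{itemize}

\noindent\textbf{Comparison with previous results:}
The bound for flats is nearly linear in each of $k$, $j$, $1/\eps$ and $1/\gamma$. It does not depend on the dimension, the spread, or the sizes of the clusters. It also improves the additive rate of \cite{BLST} to $\tilde O(\sqrt{kj/m})$ for every fixed $\tau$. The bound for one convex center extends the sampling theorem for convex constraints to sums, without a logarithmic loss. All our bounds concern the number of samples; we make no claim about the time needed to process them. The logarithmic gaps for flats and for $k\ge2$ centers remain open.

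\subsection{Key Techniques}

\emph{Profile encoding.} We describe the truncated distances from $N$ points to a flat, up to a factor $1+\eta$, with $O((j+1)\eta^{-2}\ln^2N)$ bits. The flat is replaced by a positive definite quadratic form. At most $j+1$ input points define a second form, whose log-determinant divergence from the first is $O((j+1)\ln N)$, whatever the spread. Each rank-one correction lowers the divergence by $\Omega(\eta^2)$. The divergence and such corrections are used in kernel learning \cite{KSD}. Zhang \cite{Zh} derived covering numbers from mistake bounds in a similar way, and the initial points form a barycentric spanner \cite{AK}. We then apply symmetrization and chaining, as in \cite{Ha,LLS,SST}.

\emph{Threshold sampling.} We give each sampled convex loss a random exponential threshold, condition on the resulting constraints being satisfiable, and return the feasible point of least norm. This point is nearly optimal for the sum, and one more sample rarely changes it. The analysis combines backwards analysis for constraints \cite{GW}, an inequality from simulated annealing \cite{KV}, and the telescoping argument for exponential weights \cite{Vo}. For $k\ge2$ it uses sample compression \cite{LW}.

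\section{Profile Lemma}

Fix points $p_1,\dots,p_N\in\R^d$ with $N\ge2$. For $y\ge0$, write $[y]=\min\{1,\max\{y,N^{-2}\}\}$. Multiplying $y$ by $e^t$ changes $\ln[y]$ by at most $|t|$.

\begin{definition}[Profile]
The profile of a flat $\mathcal F$ at scale $\rho>0$ is the vector in $\R^N$ whose $i$-th entry is $\ln\big[\,\|p_i,\mathcal F\|/\rho\,\big]$.
\end{definition}

\begin{lemma}[Profile Lemma]\label{lem-profile}
Let $N^{-2}\le\eta\le1/2$. There is a set of at most $\exp(C(j+1)\eta^{-2}\ln^2N)$ vectors such that the profile of every $j$-flat, at every scale, is within $3\eta$ of one of them in the maximum norm.
\end{lemma}

\begin{proof}
Let $R=\max_i\|p_i\|$. Write $\mathcal F=o+V_0$, where $V_0$ is a linear subspace and $o\perp V_0$. If $\|o\|>R+\rho$, the profile is the zero vector, which we include in the set. So assume $\|o\|\le R+\rho$.

\smallskip\noindent\textbf{Lifting.}
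Put $L=(R+\rho)/\eta$ and $z_i=(p_i,L)/\rho\in\R^{d+1}$. Let $V$ be the span of $V_0\times\{0\}$ and $(o,L)$, and let $r_i=\|z_i,V\|$. Let $y_i$ be the component of $p_i-o$ orthogonal to $V_0$, so that $\|y_i\|=\|p_i,\mathcal F\|$. Then $\rho r_i$ is the distance from $(y_i,0)$ to the line spanned by $(o,L)$. The sine of the angle between them is at least $L/\sqrt{L^2+\|o\|^2}\ge e^{-\eta^2/2}$. Hence $\ln[r_i]$ is within $\eta^2/2$ of the $i$-th entry of the profile.

\smallskip\noindent\textbf{The quadratic form.}
Let $\Pi$ be the orthogonal projection onto $V$, and let $J=\{i\mid r_i\le1\}$. From the vectors $\Pi z_i$, $i\in J$, choose a basis of their span that has maximum volume. Let $A$ be its index set and $s=|A|\le\min\{j+1,N\}$. Let $Z$ be the matrix with columns $z_a$, $a\in A$, and let $Y=\Pi Z$. By Cramer's rule, every $i\in J$ has $\Pi z_i=Yc_i$ with $\|c_i\|_\infty\le1$. Define
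\[Q=(I+N^7YY^{\top})^{-1},\qquad q_i=z_i^{\top}Qz_i .\]
The matrix $Q$ preserves $V$ and is the identity on $V^\perp$. Thus $q_i=r_i^2+(\Pi z_i)^\top Q\,\Pi z_i\ge r_i^2$ for all $i$. Since $Y^\top QY\preceq N^{-7}I$, every $i\in J$ satisfies
\[q_i\le r_i^2+sN^{-7}\le r_i^2+\eta N^{-4}.\]
For $i\notin J$ we have $[\sqrt{q_i}]=[r_i]=1$. So $\ln[\sqrt{q_i}]$ is within $\eta/2$ of $\ln[r_i]$ for every $i$.

\smallskip\noindent\textbf{Corrections.}
For a positive definite matrix $X$, let
\[\Phi(X)=\tr(QX^{-1})-\ln\det(QX^{-1})-(d+1).\]
This is nonnegative, since $QX^{-1}$ has positive eigenvalues and $\lambda-\ln\lambda\ge1$. Start from $X_0=(I+ZZ^\top)^{-1}$. We have $\tr Q\le d+1$ and $\tr(QZZ^\top)=\sum_{a\in A}q_a\le2s$. Since $Y^\top Y\preceq Z^\top Z$,
\[\det(I+N^7YY^\top)\le N^{7s}\det(I_s+Y^\top Y)\le N^{7s}\det(I+ZZ^\top).\]
Therefore $\Phi(X_0)\le(j+1)(2+7\ln N)$.

For the current matrix $X$, write $x_i=z_i^\top Xz_i>0$. Suppose that $|q_i/x_i-1|>\eta$ for some $i$. Take $\sigma=\pm\eta/2$, with sign opposite to that of $q_i/x_i-1$, and add $\sigma z_iz_i^\top/x_i$ to $X^{-1}$. Equivalently,
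\begin{equation}\label{eq-update}
X\leftarrow X-\frac{\sigma}{1+\sigma}\cdot\frac{Xz_iz_i^\top X}{z_i^\top Xz_i}.
\end{equation}
The new matrix is positive definite, because $1+\sigma>0$. The change in $\Phi$ is
\[\sigma q_i/x_i-\ln(1+\sigma)\le\sigma(q_i/x_i-1)+\sigma^2\le-\eta^2/4.\]
So the process stops after at most $t=\lceil4(j+1)(2+7\ln N)/\eta^2\rceil$ corrections. At that point $\ln[\sqrt{x_i}]$ is within $\eta$ of $\ln[\sqrt{q_i}]$ for every $i$. Round each $\ln[\sqrt{x_i}]$ down to a multiple of $\eta$. The rounded vector is within $\eta^2/2+\eta/2+2\eta\le3\eta$ of the profile.

\smallskip\noindent\textbf{Counting.}
The rounded vector is determined by $\rho$ and by a code, which lists $A$ and the index and sign of every correction. There are at most $(N+1)^{j+1}(2N+1)^t$ codes. Fix one, and let $u=1/\rho$ range over $(0,\infty)$.

Each $z_i$ is an affine function of $u$. The entries of $X_0=I-Z(I_s+Z^\top Z)^{-1}Z^\top$ are rational functions of $u$ with a common positive denominator and degrees at most $2s$. A step (\ref{eq-update}) turns a degree bound $\Delta$ into $2\Delta+2$. So each final $x_i(u)$ is a continuous rational function of degree at most $2^t(2j+4)$.

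The rounded vector is determined by comparing each $x_i(u)$ with at most $2\eta^{-1}\ln N+2$ constants. In each comparison, equality holds either for all $u$ or for at most $2^t(2j+4)$ values of $u$. Hence one code yields at most $\exp(C(t+\ln N))$ rounded vectors. Multiplying by the number of codes proves the lemma.
\qed
\end{proof}

\section{Uniform Sampling for Projective Clustering}

\subsection{The Sampling Theorem}

\begin{theorem}\label{the-flat}
Let $P$ be any finite multiset of points in $\R^d$, and let $S$ be a uniform sample of size
\[m\ge\frac{C}{\eps\gamma}\Big(k(j+1)\tau^2\ln^4\frac{k(j+1)\tau}{\eps\gamma}+\ln\frac1\delta\Big).\]
With probability at least $1-\delta$, the following hold for every set $\mathbb F$ of $k$ flats of dimension $j$ and all $\theta,\beta\ge0$:
\begin{align}
P\min\{\ell_{\mathbb F},\theta\}&\le(1+\eps)\,S\min\{\ell_{\mathbb F},\theta\}+\gamma\theta,\label{eq-clip}\\
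T_{(1+\eps)\beta+\gamma}(P,\ell_{\mathbb F})&\le(1+\eps)\,T_\beta(S,\ell_{\mathbb F}),\label{eq-trim}
\end{align}
together with the same inequalities with $P$ and $S$ exchanged.
\end{theorem}

Let $\mathcal L$ be the class of all functions $\min\{\ell_{\mathbb F},\theta\}/\theta$ with $\theta>0$. We first show that $\mathcal L$ has small multiplicative covers.

\begin{lemma}\label{lem-cover}
Let $p_1,\dots,p_N$ be given, let $6\tau N^{-2}\le\alpha\le1/2$, and put $D=Ck(j+1)\tau^2\ln^2N$. There is a set of at most $e^{D/\alpha^2}$ vectors that contains, for every $\ell\in\mathcal L$, a vector $v$ with
\[|v_i-\ell(p_i)|\le\alpha\ell(p_i)+2N^{-2}\quad\text{for all }i.\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem-profile} with $\eta=\alpha/(6\tau)$ to each of the $k$ flats, at scale $\rho=\theta^{1/\tau}$. Take the coordinatewise minimum of the $k$ approximations, multiply it by $\tau$, and exponentiate. The resulting $v_i$ is within a factor $e^{\alpha/2}\le1+\alpha$ of $\max\{\ell(p_i),N^{-2\tau}\}$.
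\qed
\end{proof}

\begin{proof}[\textbf{of Theorem \ref{the-flat}}]
Inequality (\ref{eq-trim}) follows from (\ref{eq-dual}) and (\ref{eq-clip}), and likewise with $P$ and $S$ exchanged. So we prove (\ref{eq-clip}) in both directions.

\smallskip\noindent\textbf{Symmetrization.}
Let $\nu=\gamma/\eps$, and let $d_\nu(a,b)=|a-b|/(a+b+\nu)$ for $a,b\ge0$. This is a metric \cite{Ha}, since it equals $\tanh\big(\frac12|\ln\frac{2a+\nu}{2b+\nu}|\big)$. If $a>(1+\eps)b+\gamma$, then $d_\nu(a,b)>\eps/3$. It therefore suffices to bound the probability that $d_\nu(P\ell,S\ell)>\eps/3$ for some $\ell\in\mathcal L$.

Let $S'$ be an independent sample of size $m$. For fixed $\ell$, the variance of $S'\ell$ is at most $P\ell/m$. Chebyshev's inequality gives
\[\Pr[d_\nu(P\ell,S'\ell)>\eps/6]\le9/(m\eps\gamma)\le1/2.\]
So the failure probability is at most twice the probability that $d_\nu(S\ell,S'\ell)>\eps/6$ for some $\ell$.

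Fix the $N=2m$ points $p_1,\dots,p_N$ of the two samples, and swap $p_i$ with $p_{m+i}$ according to independent random signs $\sigma_i$. Identify $\ell$ with its vector of values, and put
\[Y(v)=\sum_{i\le m}\sigma_i(v_i-v_{m+i}),\qquad L=\sum_{i\le N}\ell(p_i).\]
We must show that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq-goal}
|Y(\ell)|\le(\eps L+\gamma m)/6\quad\text{for all }\ell\in\mathcal L.
\end{equation}

\smallskip\noindent\textbf{Chaining.}
Let $\alpha_s=2^{-s}$ for $1\le s\le h=\lceil\log_2(24/\eps)\rceil$. The bound on $m$ ensures $\alpha_h\ge6\tau/N$. Let $v^s$ be the approximation of $\ell$ from Lemma \ref{lem-cover} with $\alpha=\alpha_s$. Put $v^0=0$ and $\Delta^s=v^s-v^{s-1}$. Then $|\Delta^s_i|\le3\alpha_s\ell(p_i)+4N^{-2}$. Since $0\le\ell\le1$, this gives $\|\Delta^s\|\le3\alpha_s(\sqrt L+1)$.

As $\ell$ varies, $\Delta^s$ takes at most $e^{2D/\alpha_s^2}$ values. For each fixed $\Delta$, Hoeffding's inequality gives $\Pr[|Y(\Delta)|>2\|\Delta\|\sqrt y]\le2e^{-y}$. At level $s$ take $y_s=2D/\alpha_s^2+s+\ln(4/\delta)$. By a union bound, with probability at least $1-\delta/2$, every $\ell$ satisfies
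\[|Y(v^h)|\le6(\sqrt L+1)\sum_{s\le h}\alpha_s\sqrt{y_s}\le(\sqrt L+1)W,\]
where $W=C\big(h\sqrt D+\sqrt{\ln(4/\delta)}\big)\ge1$. Also $|Y(\ell-v^h)|\le\eps L/24+1$, and $\sqrt L\,W\le\eps L/8+2W^2/\eps$. Altogether,
\[|Y(\ell)|\le\eps L/6+4W^2/\eps.\]
So (\ref{eq-goal}) holds if $m\ge24W^2/(\eps\gamma)$. Since
\[W^2=O\big(k(j+1)\tau^2\ln^2(1/\eps)\ln^2m+\ln(1/\delta)\big),\]
this follows from the assumed bound on $m$.
\qed
\end{proof}

\subsection{Consequences}

We use the following theorem of Feige here and in Section \ref{sec-convex}.

\begin{lemma}[\cite{Fe}]\label{lem-feige}
If $Y_1,\dots,Y_t$ are independent nonnegative random variables, each of finite mean $a$, then $\Pr[\sum_iY_i\le(t+1)a]\ge1/13$.
\end{lemma}

\noindent\textbf{Solving on the sample:}
Let $\mathbb F^*$ be optimal for $P$, and let $\mathbb F$ minimize $T_\gamma(S,\cdot)$ within a factor $\lambda$. Using (\ref{eq-trim}) once in each direction, we get
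\[T_{3\gamma}(P,\ell_{\mathbb F})\le\lambda(1+\eps)T_\gamma(S,\ell_{\mathbb F^*})\le\lambda(1+\eps)^2\Opt.\]
The solver need not handle outliers. If $\mathbb F$ minimizes $S\ell_{\mathbb F}$ within a factor $\lambda$, then (\ref{eq-trim}) and Lemma \ref{lem-feige} give $T_\gamma(P,\ell_{\mathbb F})\le\lambda(1+\eps)^2\Opt$ with probability at least $1/13-\delta$. Lemma \ref{lem-valid} below amplifies this probability. For $k=1$ and $\tau=2$, the solver is ordinary principal component analysis of the sample.

\medskip\noindent\textbf{Covering by cylinders:}
Apply Theorem \ref{the-flat} with accuracy $1/2$ and $\tau=\ln(1/\gamma)/\ln(1+\eps)$, so that $m=\tilde O(k(j+1)/(\eps^2\gamma))$. Suppose that all of $S$ lies within distance $\rho>0$ of $\mathbb F$. Taking $\theta=((1+\eps)\rho)^\tau$ in (\ref{eq-clip}) shows that all but a $3\gamma$ fraction of $P$ lies within distance $(1+\eps)\rho$ of $\mathbb F$.

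\medskip\noindent\textbf{Bounded inputs:}
If $P$ lies in the unit ball and the flats are linear subspaces, then $\ell_{\mathbb F}\le1$. Taking $\theta=1$ and $\gamma=\eps$ gives $\sup_{\mathbb F}|P\ell_{\mathbb F}-S\ell_{\mathbb F}|=\tilde O(\sqrt{k(j+1)/m})$ for every fixed $\tau$.

\section{Threshold Sampling for Convex Fitting}\label{sec-convex}

\subsection{The Algorithm}

\noindent\textbf{Algorithm Threshold-Sampling}\\
\textbf{Input:} Losses $f_1,\dots,f_t$, an integer $k$, and a number $\mu\ge0$.\\
\textbf{Output:} A tuple of $k$ centers.
\begin{enumerate}
\item For $e\in[0,\infty)^t$, let $K_i=\{x\mid f_i(x)\le\mu e_i\}$. Call $e$ \emph{feasible} if the sets $K_i$ can be divided into $k$ groups, each having a common point.
\item Draw independent exponential variables $e_1,\dots,e_t$ of mean $1$, conditioned on $e$ being feasible. If this event has probability zero, output arbitrary centers.
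\item Take the first valid division in lexicographic order. For each group, output the point of least Euclidean norm in its intersection.
\end{enumerate}

The sets $K_i$ are closed and convex, so the points in Step 3 exist and are unique. An empty group gives the origin.

\begin{theorem}\label{the-convex}
There is a randomized algorithm that sees only $m$ uniformly sampled losses of a convex fitting instance (Definition \ref{def-convex}), and outputs $X$ with $T_\gamma(P,\ell_X)\le(1+\eps)\Opt$ with probability at least $1-\delta$, where
\begin{enumerate}
\item[(i)] $m=O\big(\frac{d}{\eps\gamma}\ln\frac1\delta\big)$ if $k=1$;
\item[(ii)] $m=O\big(\frac{kd}{\eps\gamma}\ln\frac{kd}{\eps\gamma}\,\ln\frac1\delta\big)$ for every $k$.
\end{enumerate}
\end{theorem}

The proof needs two lemmas. Let $H_t=\min_X\sum_{i\le t}\ell_X(f_i)$, and let $Z_t$ be the probability that an unconditioned $e$ is feasible. When $k=1$, call an index $i$ \emph{essential} if deleting $K_i$ changes the output.

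\begin{lemma}\label{lem-threshold}
Algorithm Threshold-Sampling has the following properties.
\begin{enumerate}
\item[(a)] If $\mu>0$, then $Z_t\ge\exp(-H_t/\mu)$. If $\mu=H_t=0$, then $Z_t=1$.
\item[(b)] For feasible $e$, each center is the point of least norm in the intersection of at most $d$ of the sets $K_i$. When $k=1$, at most $d$ indices are essential.
\item[(c)] If $k=1$ and $Z_t>0$, the output $x$ satisfies $\E\sum_if_i(x)\le H_t+\mu d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $X$ attain $H_t$. Then $e$ is feasible whenever $\mu e_i\ge\ell_X(f_i)$ for all $i$.

(b) Let $x$ be the center of a group. The sets of the group and the open ball $\{y\mid\|y\|<\|x\|\}$ have no common point. By Helly's theorem, the same is true of at most $d+1$ of these sets, and the ball must be one of them. So at most $d$ sets $K_i$ already have $x$ as their common point of least norm. When $k=1$, every essential index is among them.

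(c) This is clear for $\mu=0$, so assume $\mu>0$. The set $U$ of feasible vectors is convex. Let $y$ attain $H_t$, and let $z=(f_i(y)/\mu)_i\in U$. Put
\[\phi(s)=\int_U\exp\Big(-s\sum_i(e_i-z_i)\Big)\,de.\]
For $s\ge1$ we have $z+s(U-z)\supseteq U$, so a change of variables gives $\phi(s)\ge s^{-t}\phi(1)$. Differentiating at $s=1$, we obtain the inequality of \cite{KV},
\begin{equation}\label{eq-kv}
\E\sum_ie_i\le t+H_t/\mu.
\end{equation}

Now fix $i$ and all thresholds except $e_i$. Let $x'$ be the point of least norm in the other sets. The index $i$ is inessential exactly when $e_i\ge f_i(x')/\mu$. All such values of $e_i$ are feasible and give $x=x'$. Conditioned on this event, $e_i-f_i(x)/\mu$ is therefore exponential with mean $1$. If $i$ is essential, we still have $e_i-f_i(x)/\mu\ge0$. By (b),
\[\E\sum_i\big(e_i-f_i(x)/\mu\big)\ge t-d.\]
Subtracting this from (\ref{eq-kv}) proves (c).
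\qed
\end{proof}

\begin{lemma}\label{lem-valid}
Let $\ell:P\to[0,\infty]$ be fixed, let $\gamma<1/7$, and let $S$ be a sample of size at least $C\ln(1/\delta)/(\eps\gamma)$. With probability at least $1-\delta$,
\[T_{7\gamma}(P,\ell)\le(1+\eps)T_{4\gamma}(S,\ell)\le(1+\eps)^2T_\gamma(P,\ell).\]
\end{lemma}

The proof is in Section \ref{sec-valid}. By this lemma, it suffices to achieve
\begin{equation}\label{eq-weak}
T_\gamma(P,\ell_X)\le(1+O(\eps))\Opt\quad\text{with probability at least }1/25.
\end{equation}
Indeed, we can then make $O(\ln(1/\delta))$ independent runs, return the candidate with the least $T_{4\gamma}$ on one fresh sample, and rescale $\eps$ and $\gamma$.

For given $\mu$, let $s_X(f)$ be the probability that $\ell_X(f)\le\mu e$ for a fresh exponential variable $e$. Thus $s_X(f)=\exp(-\ell_X(f)/\mu)$ if $\mu>0$, and $s_X(f)=\ind[\ell_X(f)=0]$ if $\mu=0$. We will use $s_X$ to build the weights in the definition of $T_\gamma$.

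\subsection{One Center}

\begin{proof}[\textbf{of Theorem \ref{the-convex}(i)}]
Let $m=\lceil400d/(\eps\gamma)\rceil$. Draw $200m$ losses, let $M$ be the minimum of their sum, and set $\mu=\eps M/d$. Choose $t$ uniformly from $\{m,\dots,2m-1\}$, and run Threshold-Sampling on $t$ fresh losses.

For the analysis, let $f_1,\dots,f_{2m}$ be the fresh losses, and let $x_t$ be the output on the first $t$ of them. Write $\E_t$ and $\Pr_t$ when only the thresholds of that run are random; both are taken to be zero if $Z_t=0$. For every $g\ge0$,
\begin{equation}\label{eq-step}
Z_t\,\E_t\big[g(x_t)s_{x_t}(f_{t+1})\big]=Z_{t+1}\,\E_{t+1}\big[g(x_{t+1})\ind[t+1\text{ is inessential}]\big].
\end{equation}
Indeed, for unconditioned thresholds, both sides integrate $g(x_t)$ over the event that the first $t$ sets intersect and their point of least norm lies in $K_{t+1}$. Note also that $Z_{t+1}\le Z_t$.

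Let $x^*$ be optimal for $P$. Put $\kappa=1/(\eps m\Opt)$, or $\kappa=0$ if $\Opt=0$. Define
\[w_x(f)=s_x(f)\exp(-\kappa f(x^*)),\quad \mathit{out}(x)=P(1-w_x),\quad \mathit{kept}(x)=P(w_x\ell_x).\]
If $\mathit{out}(x)\le\gamma$, then $T_\gamma(P,\ell_x)\le\mathit{kept}(x)$.

\smallskip\noindent\textbf{The discarded mass.}
Call $t$ \emph{live} if $H_t\le M$. The live times form an initial segment, and $Z_t\ge\exp(-d/\eps)$ at each of them by Lemma \ref{lem-threshold}(a). Split the first $200m$ losses into $100$ blocks of size $2m$. Then $M$ is at least the minimum of each block's sum. By symmetry, $\Pr[H_{2m}>M]\le1/101$.

For live $t$, equation (\ref{eq-step}) with $g=1$ gives
\[\E_t[1-s_{x_t}(f_{t+1})]\le(1-Z_{t+1}/Z_t)+\Pr\nolimits_{t+1}[t+1\text{ is essential}].\]
Sum this over the live $t\in[m,2m)$. When $t+1$ is also live, bound the first term by $\ln(Z_t/Z_{t+1})$. These bounds telescope to at most $d/\eps$. At most one $t$ remains, and its first term is at most $1$. The second term has expectation at most $d/(t+1)$, by symmetry and Lemma \ref{lem-threshold}(b).

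The loss $f_{t+1}$ is independent of $M$, $f_1,\dots,f_t$ and $x_t$. Also $\mathit{out}(x)\le P(1-s_x)+1/(\eps m)$. So, for the random $t$,
\[\E\big[\ind[t\text{ is live}]\,\mathit{out}(x_t)\big]\le\frac{d/\eps+1+d+1/\eps}{m}\le\frac{\gamma}{100}.\]
By Markov's inequality,
\begin{equation}\label{eq-out}
\Pr[t\text{ is live and }\mathit{out}(x_t)\le\gamma]\ge0.98.
\end{equation}
If $\Opt=0$, then $\mu=0$ and $\mathit{kept}$ vanishes, so we are done. Assume now that $\Opt>0$.

\smallskip\noindent\textbf{The remaining cost.}
The sum $G_t=\sum_{i\le t}f_i(x^*)$ need not be concentrated, so we discount the samples on which it is large. Let
\[\chi_t=\exp\big(-\kappa\max\{0,\,G_t-(t+1)\Opt\}\big).\]
By Lemma \ref{lem-feige}, $\E\chi_t\ge1/13$. From the definition,
\begin{equation}\label{eq-chi}
\chi_t\exp(-\kappa f_{t+1}(x^*))\le\chi_{t+1},\qquad \chi_tG_t\le\chi_t(t+1)\Opt+1/\kappa.
\end{equation}

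Let $b=20300$, and let $B=\{x\mid\mathit{kept}(x)>(1+b\eps)\Opt\}$. This set depends on $M$ but not on the fresh losses. Let $I_t$ indicate that $Z_t>0$ and $x_t\in B$, and put $a_t=\E[\chi_tI_t]$. Then
\begin{align*}
(1+b\eps)\Opt\cdot a_t&\le\E\big[\chi_tI_t\,w_{x_t}(f_{t+1})f_{t+1}(x_t)\big]\\
&\le\E\big[\chi_{t+1}I_{t+1}f_{t+1}(x_{t+1})\big]\\
&=\frac1{t+1}\E\Big[\chi_{t+1}I_{t+1}\sum_{i\le t+1}f_i(x_{t+1})\Big].
\end{align*}
The first line uses the independence of $f_{t+1}$. The second uses (\ref{eq-chi}), and (\ref{eq-step}) with $g=\ind_Bf_{t+1}$. The third uses symmetry.

The last sum equals $H_{t+1}$ plus a nonnegative excess. By Lemma \ref{lem-threshold}(c), the excess contributes at most $\E[\mu d]=\eps\E M\le200\eps m\Opt$ to the expectation. Using $H_{t+1}\le G_{t+1}$ and (\ref{eq-chi}), we get
\[(1+b\eps)a_t\le\frac{t+2}{t+1}a_{t+1}+201\eps\le a_{t+1}+\frac1m+201\eps.\]
Average this over $t\in[m,2m)$. Since $0\le a_t\le1$, the average $\bar a$ satisfies $b\eps\bar a\le2/m+201\eps\le203\eps$. Thus $\bar a\le0.01$.

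\smallskip\noindent\textbf{Success probability.}
Consider the event that $t$ is live, $\mathit{out}(x_t)\le\gamma$, and $x_t\notin B$. Since $0\le\chi_t\le1$, inequality (\ref{eq-out}) shows that its probability is at least
\[\E\chi_t-0.02-\bar a\ge1/13-0.03>1/25.\]
On this event $T_\gamma(P,\ell_{x_t})\le(1+b\eps)\Opt$, which proves (\ref{eq-weak}).
\qed
\end{proof}

\subsection{Extension to $k$ Centers}

\begin{proof}[\textbf{of Theorem \ref{the-convex}(ii)}]
Let $\Lambda=kd\ln(m+1)+\ln100$, and choose $m=O\big(\frac{kd}{\eps\gamma}\ln\frac{kd}{\eps\gamma}\big)$ with $m\ge4\Lambda/(\eps\gamma)$. Draw $100m$ losses, and let $M$ be their optimal total cost with $k$ centers. Run Threshold-Sampling with $\mu=\eps M/\Lambda$ on $m$ fresh losses. Let $X$ be the output, and write $u(X)=P(1-s_X)$.

Fix $M$. By Lemma \ref{lem-threshold}(b), $X$ is determined by the pairs $(f_i,e_i)$ in $k$ lists of at most $d$ indices each. There are at most $(m+1)^{kd}$ choices of lists. Fix one choice, and let the thresholds be unconditioned. Given the listed pairs, the tuple $X'$ that they determine meets all the other sets $K_i$ with probability at most $\exp(-(m-kd)u(X'))$. Summing over the choices gives
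\[\E\big[Z_m\exp((m-kd)u(X))\big]\le(m+1)^{kd}.\]
By Markov's inequality, $(m-kd)u(X)\le\ln(1/Z_m)+\Lambda$ with probability at least $0.99$.

As before, $H_m\le M$ with probability at least $0.99$. By Markov's inequality, $M\le10^4m\Opt$ with probability at least $0.99$. By Lemma \ref{lem-feige}, $H_m\le(m+1)\Opt$ with probability at least $1/13$. All four events hold with probability more than $1/25$. In that case Lemma \ref{lem-threshold}(a) gives
\[u(X)\le\frac{\Lambda/\eps+\Lambda}{m-kd}\le\gamma.\]
Since $y\exp(-y)\le1-\exp(-y)$ and $kd\le\eps m/8$, we conclude that
\[T_\gamma(P,\ell_X)\le P(s_X\ell_X)\le\mu\,u(X)\le\frac{H_m+\eps M}{m-kd}\le(1+O(\eps))\Opt.\]
This proves (\ref{eq-weak}).
\qed
\end{proof}

\section{Lower Bounds}

\begin{theorem}\label{the-lower}
Let $\eps<1/32$ and $\gamma<\eps/4$. Suppose that an algorithm sees only $m$ uniform samples, and on every instance returns a solution with $T_\gamma\le(1+\eps)\Opt$ with probability at least $9/10$.
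\begin{enumerate}
\item[(i)] For convex fitting, $m\ge c\,kd/(\eps\gamma)$.
\item[(ii)] For projective clustering with $\tau=2$, $k(j+1)\ge4$ and $d\ge2k(j+1)$, we have $m\ge c\,k(j+1)/(\eps\gamma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Assouad's method. After increasing $\eps$ and $\gamma$ slightly, we may assume that they are rational. The instances have an item $0$ and $K$ pairs of items $(g,+)$, $(g,-)$. Put $w=\gamma/(\eps K)$ and $\sigma=16\eps$. For $b\in\{-1,1\}^K$, the multiset $P_b$ gives mass $w(1\pm\sigma b_g)$ to $(g,\pm)$. Item $0$ gets the remaining mass, which is at least $1/2\ge w$.

For a solution, let $\lambda(\cdot)$ be its loss on an item, truncated at $1$. We choose the items so that, for some $K_0\in[K/2,K]$, every solution and every $b$ satisfy
\begin{equation}\label{eq-gadget}
\sum_{\text{items }a}\lambda(a)\ge K_0,\qquad \Opt(P_b)\le w(1-\sigma)K_0.
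\end{equation}

For (i), let $K=K_0=kd$. Item $0$ is the zero function. For each $l\le k$ and each coordinate $i\le d$ there is a pair $|x(i)-3l|$, $|x(i)-3l-1|$. The functions $\max\{0,1-|y-a|\}$, over integers $a$, sum to $1$ for every real $y$. So each center lowers the total truncated loss of the pairs by at most $d$ from $2kd$. This gives the first inequality. For the second, let the $l$-th center make the heavier item of each of its $d$ pairs zero.

For (ii), let $K=k(j+1)-2\ge2$ and $K_0=K-1$. The items are $2K+1$ standard basis vectors. The centered scatter matrix of $s$ of them has eigenvalue $1$ with multiplicity $s-1$. So their squared distances to any $j$-flat sum to at least $s-(j+1)$. Assign each item of loss less than $1$ to its nearest flat. The total truncated loss is then at least $2K+1-k(j+1)=K_0$. For the second inequality, pass the $k$ flats through item $0$, the $K$ heavier items, and the centroid of the $K$ lighter items. These are $k(j+1)$ points, and the cost is at most $w(1-\sigma)(K-1)$.

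Now let $b$ be uniformly random. For the output of the algorithm, put
\[Y=\sum_gb_g\big(\lambda(g,+)-\lambda(g,-)\big)\in[-K,K].\]
By (\ref{eq-dual}) with $\theta=1$ and by (\ref{eq-gadget}), the trimmed cost is at least $wK_0+\sigma wY-\eps wK$. If the algorithm succeeds, the trimmed cost is at most $(1+\eps-\sigma)wK_0$, and so $Y\le-3K/8$. Hence
\[\E Y\le-\tfrac9{10}\cdot\tfrac38K+\tfrac1{10}K<-K/5.\]

On the other hand, flipping one $b_g$ changes the law of a single sample by Kullback--Leibler divergence $2w\sigma\ln\frac{1+\sigma}{1-\sigma}\le8w\sigma^2$. By Pinsker's inequality, each term of $Y$ has expectation at least $-2\sigma\sqrt{mw}$. Thus $2\sigma\sqrt{mw}\ge1/5$, which means that $m\ge cK/(\eps\gamma)$.
\qed
\end{proof}

\section{Proof of Lemma \ref{lem-valid}}\label{sec-valid}

\begin{proof}
For a fixed $Y:P\to[0,\theta]$, Bernstein's inequality gives
\begin{equation}\label{eq-bern}
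SY\le(1+\eps)PY+\gamma\theta,\qquad PY\le(1+\eps)SY+\gamma\theta
\end{equation}
with probability at least $1-2\exp(-c\eps\gamma|S|)$. We apply it to three functions.

For the first inequality, suppose that $T_{7\gamma}(P,\ell)$ is finite. Let $\theta$ attain the supremum in (\ref{eq-dual}), and take $Y=\min\{\ell,\theta\}$. Since $4(1+\eps)\le6$,
\[T_{7\gamma}(P,\ell)=PY-7\gamma\theta\le(1+\eps)(SY-4\gamma\theta)\le(1+\eps)T_{4\gamma}(S,\ell).\]
If $T_{7\gamma}(P,\ell)$ is infinite, take $Y=\ind[\ell=\infty]$ instead. Then $PY>7\gamma$, so $SY>4\gamma$ and $T_{4\gamma}(S,\ell)$ is infinite too.

For the second inequality, we may assume that $T_\gamma(P,\ell)$ is finite. Let $w$ discard exactly the largest $2\gamma$ fraction of the values, and let $\theta$ be the largest value that it keeps. Then $T_\gamma(P,\ell)\ge P(w\ell)+\gamma\theta$. Apply (\ref{eq-bern}) to $1-w$ and to $w\ell$. We get $S(1-w)\le4\gamma$ and $S(w\ell)\le(1+\eps)T_\gamma(P,\ell)$, as required.
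\qed
\end{proof}

\end{document}
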